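\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lcb}{\mathsf{lcb}}
\newcommand{\ucb}{\mathsf{ucb}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Efficient Active Learning with Abstention: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Nowak showed that a learner with a regression oracle can reach Chow's excess error $\eps$ from $\mathrm{polylog}(1/\eps)$ labels, however noisy the labels are. This is the lead theorem of Zhu's dissertation. Its proof rests on a Freedman inequality that is uniform over an infinite class, and on separate algorithms for approximating confidence bounds. We give a short proof that uses neither. A birthday argument reduces the theorem to distributions on a small finite set, where Sauer's lemma and a union bound suffice. One monotonicity inequality then handles the algorithm and its oracle implementation together. We recover the label complexity in full and obtain smaller bounds on the number of oracle calls.
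\end{abstract}

\section{Introduction}

An active learner chooses which examples to have labeled. Under heavy noise this freedom can be worth little, since a single point whose label is almost a fair coin may absorb $\Omega(1/\eps^2)$ queries \citep{kaariainen}. \citet{puchkin} found that the obstacle disappears if the classifier may abstain at a cost slightly below $1/2$. \citet{zhunowak} obtained such savings with an algorithm that only solves least-squares problems. Their theorem is the first main result of the dissertation of \citet{zhu}, and its method underlies the results there on neural networks with abstention.

The main difficulty in the proof is that the function class is infinite while the queries depend on earlier labels. The existing analysis deals with this by importing a uniform martingale inequality from \citet{coal19}. \emph{Is such a tool needed?} We show that it is not. No parameter in the theorem depends on the distribution of the inputs, so it is enough to prove the theorem when the inputs are drawn from a finite pool. On a finite pool, the class is effectively finite.

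\subsection{Problem Setting}

Examples $(x_t,y_t)\in\cX\times\{0,1\}$ are i.i.d., with marginal $\cD$ on $\cX$ and $\eta(x):=\Pr(y=1\mid x)$. The learner sees each $x_t$, and sees $y_t$ only on request. We fix $\eps\in(0,1)$ and $\gamma,\delta\in(0,1/2)$, and make the usual measurability assumptions.

\paragraph{Function approximation.}
The learner knows a class $\cF$ of functions $\cX\to[0,1]$ whose pseudo dimension is at most $d$, with $d\ge1$. That is, the maps $(x,u)\mapsto\ind(f(x)>u)$, $f\in\cF$, have VC dimension at most $d$.

\begin{assumption}[Realizability]
Throughout, $\eta\in\cF$.
\end{assumption}

\paragraph{Regression oracle.}
Given finitely many triples $(w,x,y)\in[0,\infty)\times\cX\times\{0,1\}$, the oracle returns a minimizer of $\sum w(f(x)-y)^2$ over $\cF$. Ties are broken by an arbitrary fixed rule. Computation is measured in oracle calls.

\paragraph{Chow's excess error \citep{chow}.}
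A classifier $h:\cX\to\{0,1,\bot\}$ pays $1$ for a mistake and $1/2-\gamma$ for an abstention $\bot$. Its expected cost exceeds the error of the Bayes classifier $h^\star:=\ind(\eta\ge1/2)$ by $\E_{\cD}[e_h]$, where
\begin{equation}\label{eq:excess}
e_h(x):=\begin{cases}
|\eta(x)-1/2|-\gamma, & h(x)=\bot,\\
|2\eta(x)-1|\cdot\ind(h(x)\ne h^\star(x)), & h(x)\ne\bot.
\end{cases}
\end{equation}
The quantity $\E_{\cD}[e_h]$ is \emph{Chow's excess error}. We say that $h$ \emph{abstains properly} if $|\eta(x)-1/2|\le\gamma$ whenever $h(x)=\bot$.

\subsection{Contributions and Organization}

We reprove the following result, which is Theorem~2.2 of \citet{zhu} and is stated formally there as Theorems~2.7 and~2.8. Here $\theta$ is the value function disagreement coefficient (Definition~\ref{def:theta}), and $\wt O$ hides logarithmic factors.

\begin{theorem}[Informal; \citealp{zhunowak}]
Chow's excess error $\eps$ can be reached with $\wt O\big(\frac{\theta d}{\gamma^2}\,\mathrm{polylog}\frac1\eps\big)$ labels and $\wt O\big(\frac{\theta d}{\eps\gamma^3}\big)$ oracle calls. For convex $\cF$, $\wt O\big(\frac{\theta d}{\eps\gamma}\big)$ calls suffice.
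\end{theorem}

We keep the algorithm of Zhu and Nowak, and their observation that queries occur only at wide confidence intervals. We replace three parts of the proof.

\begin{itemize}
\item \textbf{No uniform Freedman inequality.} We resample from a pool whose size is quadratic in the sample size (Lemma~\ref{lem:pool}). The pool appears only in the analysis. All concentration then follows from one exponential moment and a union bound.

\item \textbf{No confidence-bound subroutines.} The original implementation cites two approximation algorithms, pads their outputs by amounts that shrink from epoch to epoch, and then revisits the analysis. We test each candidate value of $\eta(x)$ with one oracle call. The inequality that nests the version spaces also nests these tests (Lemma~\ref{lem:slack}).

\item \textbf{No mixtures of measures or integration over scales.} The original analysis extends $\theta$ to sub-probability measures, applies it to a mixture over all past epochs, and integrates over interval widths. We apply $\theta$ at one scale to one conditional distribution, and bound the error by Cauchy--Schwarz.
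\end{itemize}

Beyond elementary inequalities, the only result we cite is Sauer's lemma. The proof also lowers the oracle bounds to $\wt O\big(\frac{\sqrt\theta\,d}{\eps\gamma^2}\big)$ in general and $\wt O\big(\frac{\sqrt\theta\,d}{\eps\gamma}\big)$ for convex $\cF$. The other theorems of the dissertation are outside our scope.

\paragraph{Organization.}
Section~\ref{sec:related} covers related work, Section~\ref{sec:alg} states the algorithm and its guarantees, and Section~\ref{sec:proofs} contains the complete proof.

\subsection{Additional Related Work}\label{sec:related}

Active learning with square-loss version spaces was developed by \citet{coal17,coal19}. The decreasing radii used below appear in \citet{foster18}. The coefficient $\theta$ is due to \citet{foster21}, with the supremum over marginals added by \citet{zhunowak}. Probing a version space by adding a weighted example is an idea of \citet{coal17} and \citet{foster18}. They fix the target and search over the weight, whereas we fix the weight and vary the target. Later work treats selective sampling with online regression oracles \citep{sekhari} and convex classes without realizability \citep{ganju}. Those results have different hypotheses and conclusions, and we know of no earlier simplification of the theorem above.

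Our reduction is a form of the ghost-sample argument of \citet{vc}. A ghost sample of quadratic size was used by \citet{devroye}, and the birthday comparison of sampling with and without replacement is classical \citep{freedman}. Couplings have also been used to handle adaptivity in online learning \citep{haghtalab}. The exponential moment bound for a single function is standard, as is the plug-in inequality in our last step \citep[Theorem~2.2]{dgl}. What we add is to apply the pool argument to the learner's entire guarantee, together with the short finite-support analysis.

\section{Efficient Active Learning: Algorithm and Guarantees}\label{sec:alg}

Algorithm~\ref{alg:main} is Algorithm~1 of \citet{zhu}, up to a tie-breaking correction explained below. We write its version space $\cF_m$ in terms of a \emph{slack} function $S_m$.

\begin{algorithm}[ht]
\caption{Active Learning with Abstention \citep{zhunowak}}
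\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Horizon $T=2^M$, radius $C$, abstention parameter $\gamma$.
\STATE Put $\tau_0:=0$, and $\tau_m:=2^m$, $\beta_m:=(M-m+1)C$ for $m\ge1$.
\FOR{$m=1,\dots,M$}
\STATE Let $\wh f_m$ minimize $R_m(f):=\sum_{t\le\tau_{m-1}}Q_t(f(x_t)-y_t)^2$ over $\cF$.
\STATE Put $S_m(f):=R_m(f)-R_m(\wh f_m)-\beta_m$ and $\cF_m:=\{f\in\cF:S_m(f)\le0\}$.
\STATE Put $I_m(x)=[\lcb_m(x),\ucb_m(x)]:=[\inf_{f\in\cF_m}f(x),\ \sup_{f\in\cF_m}f(x)]$.
\STATE Put $\wh h_m(x):=\bot$ if $I_m(x)\subseteq[\frac12-\gamma,\frac12+\gamma]$.\\
Otherwise put $\wh h_m(x):=\ind\big(\wh f_m(x)\ge\frac12\text{ and }\ucb_m(x)>\frac12\big)$.
\STATE Put $A_m:=\{x:\lcb_m(x)<\frac12<\ucb_m(x)\text{ and }\wh h_m(x)\ne\bot\}$.
\STATE If $m=M$, \textbf{return} $\wh h_M$.
\STATE For $\tau_{m-1}<t\le\tau_m$, observe $x_t$, put $Q_t:=\ind(x_t\in A_m)$, and request $y_t$ if $Q_t=1$.
\ENDFOR
\end{algorithmic}
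\end{algorithm}

\begin{definition}[Value function disagreement coefficient]\label{def:theta}
For $s>0$, let
\[
\theta(s):=1\vee\sup\ \frac{a^2}{\rho^2}\,
P\big(\{x:\exists f\in\cF,\ |f(x)-f^\circ(x)|>a,\ \E_P[(f-f^\circ)^2]\le\rho^2\}\big),
\]
where the supremum is over $f^\circ\in\cF$, $a>s$, $\rho>0$ and all distributions $P$ on $\cX$.
\end{definition}

Given $\theta=\theta(s)<\infty$, we allow any $T=2^M$ and $C$ with
\begin{equation}\label{eq:tuning}
C\ge100\,d\log(T/\delta)\qquad\text{and}\qquad T\ge\frac{256\sqrt\theta\,C}{\eps\gamma}.
\end{equation}
The \emph{default tuning} takes equality in the first condition and the least $M\ge1$ that meets the second. By minimality, $T\le512\sqrt\theta\,C/(\eps\gamma)$, and hence $C=O\big(d\log\frac{\theta d}{\eps\gamma\delta}\big)$.

\begin{theorem}\label{thm:main}
Let $\theta=\theta(\gamma/2)$ and assume \eqref{eq:tuning}. With probability at least $1-2\delta$, the output of Algorithm~\ref{alg:main} abstains properly and has Chow's excess error at most $\eps$, and the number of requested labels is at most
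\[
B:=\frac{96\,\theta\,C}{\gamma^2}\,\big\lceil\log_2(T/C)\big\rceil^2.
\]
Under the default tuning, $B=O\big(\frac{\theta d}{\gamma^2}\cdot\log^2\frac{\theta}{\eps\gamma}\cdot\log\frac{\theta d}{\eps\gamma\delta}\big)$.
\end{theorem}

\begin{itemize}
\item \textbf{Comparison to \citet{zhu}.} Theorem~2.7 there has the same bound with an extra $d$ inside the squared logarithm. Its tuning, $C\asymp d\log(T/\delta)$ and $T\asymp\theta C/(\eps\gamma)$ with large enough constants, also satisfies \eqref{eq:tuning} and gives the same order for $B$.

\item \textbf{Ties.} The condition $\ucb_m(x)>1/2$ in line~6 is our addition. It changes the prediction only when $\wh f_m(x)=\ucb_m(x)=1/2$, and some such correction is necessary. If $\cF$ consists of the constants $0$ and $1/2$, no label is ever requested. The oracle may then return $1/2$, and the rule $\ind(\wh f_m\ge1/2)$ errs everywhere when $\eta\equiv0$.
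\end{itemize}

\paragraph{Computational efficiency.}
As in the original, the efficient implementation uses approximate intervals and measures $\theta$ at scale $\gamma/4$. Put $\lambda:=16MC/\gamma^2$ and $K:=\lceil6\sqrt M/\gamma\rceil$. Say that $c\in[0,1]$ \emph{passes} at $x$ in epoch $m$ if
\begin{equation}\label{eq:test}
\min_{f\in\cF}\ \big\{S_m(f)+\lambda(f(x)-c)^2\big\}\le0.
\end{equation}
The \emph{grid version} of Algorithm~\ref{alg:main} changes only line~5. It takes $\lcb_m(x)$ and $\ucb_m(x)$ to be the least and greatest points of $\{0,\frac1K,\dots,1\}$ that pass. Since $\lambda/K^2\le C/2$,
\begin{equation}\label{eq:round}
S_m(f)\le-C/2\ \Longrightarrow\ \frac{\lfloor Kf(x)\rfloor}{K}\text{ and }\frac{\lceil Kf(x)\rceil}{K}\text{ pass}\ \Longrightarrow\ f(x)\in I_m(x).
\end{equation}
This applies to $\wh f_m$, whose slack is $-\beta_m$, so the interval is always defined.

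\begin{theorem}\label{thm:efficient}
Theorem~\ref{thm:main} holds for the grid version with $\theta=\theta(\gamma/4)$. Each query decision or prediction costs $K+1=O(\sqrt{\log T}/\gamma)$ oracle calls, and at most four calls if $\cF$ is convex. Under the default tuning, training takes $\wt O\big(\frac{\sqrt\theta\,d}{\eps\gamma^2}\big)$ calls in general and $\wt O\big(\frac{\sqrt\theta\,d}{\eps\gamma}\big)$ calls for convex $\cF$.
\end{theorem}

This implies Theorem~2.8 of \citet{zhu}, including its per-example bounds of $\wt O\big(\gamma^{-2}\log^2\frac{\theta d}{\eps}\big)$ in general and $\wt O(\log\frac1\gamma)$ for convex $\cF$.

\section{Proofs and Supporting Results}\label{sec:proofs}

We treat both versions at once. Let $s=\gamma/2$ for the exact version and $s=\gamma/4$ for the grid version, and let $\theta=\theta(s)$. The function $\eta$ and all parameters stay fixed while the marginal varies. Note that the algorithm sees $\tau_{M-1}=T/2$ examples.

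\subsection{Reduction to Finite Support}

Call a run \emph{$(P,\alpha)$-good} if it requests at most $B$ labels, and its output $h$ abstains properly and has $\E_P[e_h]\le\alpha$.

\begin{lemma}\label{lem:pool}
Suppose that, for every $P$ supported on at most $T^2$ points, a run with marginal $P$ is $(P,\eps/2)$-good with probability at least $1-\delta$. Then, for every $\cD$, a run with marginal $\cD$ is $(\cD,\eps)$-good with probability at least $1-2\delta$.
\end{lemma}

\begin{proof}
Draw a pool $z_1,\dots,z_{T^2}$ i.i.d.\ from $\cD$, and let $P$ be its empirical distribution. Draw independent uniform indices $i_1,\dots,i_{T/2}$, and run the algorithm on $x_t:=z_{i_t}$ with fresh labels $y_t\sim\mathrm{Bernoulli}(\eta(x_t))$. Given the pool, this is a run with marginal $P$. Given instead that the indices are distinct, it is a run with marginal $\cD$. They are distinct with probability at least $1-\binom{T/2}{2}/T^2\ge7/8$.

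Condition on the indices and on all $(x_t,y_t)$. This fixes the run and its output $h$, and the unused pool points remain i.i.d.\ from $\cD$. In the sum $\sum_i(e_h(z_i)-\E_\cD[e_h])$, the used points contribute a constant of absolute value at most $T$, since $|e_h|\le1$. The other terms are independent and centered, with variance at most $1$. The sum therefore has second moment at most $2T^2$. By Markov's inequality and \eqref{eq:tuning}, the event $|\E_P[e_h]-\E_\cD[e_h]|>\eps/2$ has conditional probability at most $8/(T\eps)^2\le1/8$.

Outside that event, a run that is not $(\cD,\eps)$-good is not $(P,\eps/2)$-good. So the failure probability $q$ under $\cD$ satisfies $\frac78\cdot q\cdot\frac78\le\delta$, which gives $q\le2\delta$.
\end{proof}

\subsection{Concentration Results}

From now on, the marginal $P$ is supported on at most $T^2$ points. Write
\begin{gather*}
n_m:=\tau_m-\tau_{m-1},\qquad p_m:=P(A_m),\qquad v_m(f):=\E_P[\ind_{A_m}(f-\eta)^2],\\
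X_t(f):=Q_t\big((f(x_t)-y_t)^2-(\eta(x_t)-y_t)^2\big).
\end{gather*}
Let $\E_t$ denote expectation given the first $t-1$ examples. For $t$ in epoch $m$, we have $\E_tQ_t=p_m$ and $\E_tX_t(f)=v_m(f)$. We use the lemma of \citet{sauer} in this form: a class of VC dimension at most $d$ has at most $(n+1)^d$ patterns on $n$ points.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, for all intervals $J\subseteq\{1,\dots,T/2\}$ and all sequences $X\in\{Q\}\cup\{X(f):f\in\cF\}$,
\begin{equation}\label{eq:conc}
\Big|\sum_{t\in J}(X_t-\E_tX_t)\Big|-\frac12\sum_{t\in J}\E_tX_t\ \le\ \frac C2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $X$ and $J$, and put $\mu_t:=\E_tX_t$ and $\ell:=d\log(T/\delta)$. We have $|X_t|\le1$ and $\E_tX_t^2\le4\mu_t$, because $Q_t^2=Q_t$ and $|X_t(f)|\le2Q_t|f(x_t)-\eta(x_t)|$. As $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E_t\,e^{\pm X_t/8}\le1\pm\mu_t/8+\mu_t/16\le e^{\pm\mu_t/8+\mu_t/16}.
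\]
Iterating over $t\in J$ gives $\E\exp\big(\frac18\sum_{t\in J}[\pm(X_t-\mu_t)-\mu_t/2]\big)\le1$. By Markov's inequality, the left side of \eqref{eq:conc} exceeds $48\ell$ with probability at most $2(\delta/T)^{6d}$.

Now group the functions $f\in\cF$ by their bits $\ind(f(z)>k/T)$, for $z$ in the support and $0\le k<T$. There are at most $(T^3+1)^d<T^{4d}$ groups, and within a group the functions differ by at most $1/T$ on the support. Take a union bound over $Q$, one representative per group, and the at most $T^2/4$ intervals. The failure probability is at most $T^{4d+2}(\delta/T)^{6d}\le\delta$. Passing from a representative to any member of its group moves each $X_t$ and $\mu_t$ by at most $2/T$. This moves the left side of \eqref{eq:conc} by at most $5/2\le2\ell$, and $50\ell\le C/2$.
\end{proof}

The rest of the argument is deterministic, and takes place on the event of Lemma~\ref{lem:conc}.

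\begin{lemma}\label{lem:slack}
We have $S_m(\eta)\le-C/2$ for all $m\le M$. For all $m<M$ and $f\in\cF$,
\begin{equation}\label{eq:slack}
S_{m+1}(f)\ \ge\ S_m(f)+\tfrac12n_mv_m(f).
\end{equation}
\end{lemma}

\begin{proof}
Put $D_m(f):=R_m(f)-R_m(\eta)=\sum_{t\le\tau_{m-1}}X_t(f)$, so that $S_m(f)=D_m(f)-D_m(\wh f_m)-\beta_m$. By \eqref{eq:conc} and the optimality of $\wh f_m$, we have $-C/2\le D_m(\wh f_m)\le0$. Since $\beta_m\ge C$, the first claim follows. From $m$ to $m+1$, the three terms of $S_m(f)$ increase by at least $\frac12n_mv_m(f)-C/2$ (by \eqref{eq:conc}), at least $-C/2$, and exactly $C$. Adding these gives \eqref{eq:slack}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:efficient}}

By Lemma~\ref{lem:pool}, the statistical claims follow once we show that the run is $(P,\eps/2)$-good.

\textbf{Step 1: The intervals.}
In both versions, the following hold.
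\begin{enumerate}
\item[(a)] \emph{$I_m(x)$ contains $\eta(x)$ and $\wh f_m(x)$ for every $x\in\cX$.} Both functions have slack at most $-C/2$, so they lie in $\cF_m$ and \eqref{eq:round} applies to them.

\item[(b)] \emph{$A_{m+1}\subseteq A_m$.} By \eqref{eq:slack}, slack never decreases. So $\cF_m$ and the set of passing points can only shrink, and $I_{m+1}(x)\subseteq I_m(x)$.

\item[(c)] \emph{For each $x\in A_m$, some $f\in\cF_m$ has $|f(x)-\eta(x)|>s$.} The interval $I_m(x)$ contains $1/2$ and leaves $[\frac12-\gamma,\frac12+\gamma]$. It is thus longer than $\gamma$, and has an endpoint $c$ with $|c-\eta(x)|>\gamma/2$. This settles the exact version. In the grid version, the minimizer $f$ in \eqref{eq:test} lies in $\cF_m$ and satisfies $\lambda(f(x)-c)^2\le\beta_m\le MC$, so $|f(x)-c|\le\gamma/4$.
\end{enumerate}

\textbf{Step 2: The query probability.}
Fix $m<M$. Since $S_m\ge-\beta_m$, inequality \eqref{eq:slack} gives
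\begin{equation}\label{eq:radius}
v_m(f)\le r_m:=2\beta_m/n_m\qquad\text{for all }f\in\cF_{m+1}.
\end{equation}
Suppose $p_{m+1}>0$, and let $P':=P(\,\cdot\mid A_{m+1})$. By (b), every $f\in\cF_{m+1}$ has $\E_{P'}[(f-\eta)^2]\le\rho^2:=r_m/p_{m+1}$. By (c) and finiteness of the support, there is an $a>s$ for which the event in Definition~\ref{def:theta}, with $f^\circ=\eta$ and distribution $P'$, has probability one. Hence $\theta\ge s^2/\rho^2$, and so
\begin{equation}\label{eq:mass}
p_{m+1}\le\theta r_m/s^2\le16\,\theta r_m/\gamma^2.
\end{equation}
This bound is trivial when $p_{m+1}=0$.

\textbf{Step 3: Label complexity.}
Let $L:=\lceil\log_2(T/C)\rceil$, so $1\le L<M$. The first $M-L$ epochs contain at most $C$ examples. The other sampling epochs have index $m+1$ with $M-L\le m\le M-2$. For each of these $L-1$ epochs, \eqref{eq:mass} and $n_{m+1}\le2n_m$ give $n_{m+1}p_{m+1}\le64\,\theta\beta_m/\gamma^2\le64\,\theta(L+1)C/\gamma^2$. Applying \eqref{eq:conc} to $Q$,
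\[
\sum_tQ_t\le\frac32\Big(C+\frac{64\,\theta(L^2-1)C}{\gamma^2}\Big)+\frac C2\le B.
\]

\textbf{Step 4: Chow's excess error.}
Write $h=\wh h_M$. We use (a) and \eqref{eq:excess} in three cases.
\begin{itemize}
\item If $h(x)=\bot$, then $|\eta(x)-1/2|\le\gamma$. The abstention is proper and $e_h(x)\le0$.
\item If $h(x)\ne\bot$ and $x\notin A_M$, then either $\ucb_M(x)\le1/2$ and $h(x)=0$, or $\lcb_M(x)\ge1/2$ and $h(x)=1$. Either way $e_h(x)=0$.
\item If $x\in A_M$, then $h(x)=\ind(\wh f_M(x)\ge1/2)$. This differs from $h^\star(x)$ only if $1/2$ lies between $\wh f_M(x)$ and $\eta(x)$. So $e_h(x)\le2|\wh f_M(x)-\eta(x)|$.
\end{itemize}
Apply Cauchy--Schwarz with $A_M\subseteq A_{M-1}$, and then \eqref{eq:radius} and \eqref{eq:mass} with $r_{M-1}=16C/T$:
\[
\E_P[e_h]\le2\,\E_P\big[\ind_{A_M}|\wh f_M-\eta|\big]
\le2\sqrt{p_M\,v_{M-1}(\wh f_M)}
\le\frac{8\sqrt\theta\,r_{M-1}}{\gamma}
=\frac{128\sqrt\theta\,C}{\gamma T}\le\frac\eps2.
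\]
The run is therefore $(P,\eps/2)$-good. This proves Theorem~\ref{thm:main} and the first claim of Theorem~\ref{thm:efficient}.

\emph{Computational complexity.}
Since $(u-c)^2=c(u-1)^2+(1-c)u^2-c(1-c)$, one oracle call decides \eqref{eq:test}. Its input is the labeled data with unit weights, together with $(\lambda c,x,1)$ and $(\lambda(1-c),x,0)$. So $K+1$ calls determine $I_m(x)$.

Now let $\cF$ be convex. The objective in \eqref{eq:test} is jointly convex in $(f,c)$, so the passing values form an interval, which contains $\wh f_m(x)$. Together with \eqref{eq:round}, this shows for $b\in(0,1)$ that $\ucb_m(x)>b$ if and only if $\wh f_m(x)>b$ or the first grid point above $b$ passes. The symmetric statement holds for $\lcb_m(x)<b$. Lines~6 and~7 need only four such comparisons: $\ucb_m(x)$ with $\frac12$ and $\frac12+\gamma$, and $\lcb_m(x)$ with $\frac12$ and $\frac12-\gamma$.

Counting one call for each $\wh f_m$, training takes at most $M+(K+1)T/2$ calls in general and $M+2T$ calls for convex $\cF$. The default tuning has $T=\wt O(\sqrt\theta\,d/(\eps\gamma))$, which completes the proof of Theorem~\ref{thm:efficient}.\qed

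\end{document}
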